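\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Contractivity of Data-driven Error Tubes:\\ A Direct Proof for Elastic Tube-based MPC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the tube--gain update theorem of Ghiasi, Kiumarsi, and Modares (arXiv:2512.21198, Theorem~1), on which their elastic tube-based model predictive control (MPC) scheme is built. The theorem concerns an unknown discrete-time linear system with zonotopic disturbances and full-rank input--state data. It states that, if a certain linear program has a solution at time $t$, then the polytopic error tube is $\lambda(t)$-contractive, and hence robustly invariant, for the error dynamics of that time. The original proof compares four optimization problems for each facet of the tube. Here, the equality constraint of the program is substituted into the error recursion, and the conclusion follows from one termwise estimate. The program and its constants are unchanged, no hypothesis is added, and no auxiliary lemma is used. A scalar example shows that the estimate can hold with equality.
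\end{abstract}

\section{Introduction}

A controller for a safety-critical plant has to respect state and input limits even when its model is inexact. Tube-based model predictive control (TMPC) does so by planning a nominal trajectory and using an ancillary feedback to keep the true state in a tube around it \cite{mayne,kc}. The safety guarantee therefore rests on a proof that the tracking error cannot leave the tube.

For known linear dynamics, invariance and contractivity of a polytope are classically certified by a nonnegative multiplier matrix \cite{bitsoris,hennet,bm}, and such matrices are a standard tool in polytopic TMPC \cite{kc}. For unknown dynamics, Bisoffi, De Persis, and Tesi \cite{bisoffi} combined this certificate with the data-based gain parametrization of \cite{tesi}. They treated noisy data through conditions at vertices, and vertex descriptions of the model set also underlie the recent invariant-set construction in \cite{wang}. Constrained matrix zonotopes \cite{alanwar} offer another description of the models consistent with noisy data. In \cite{prior,unifying}, they are combined with prior knowledge to obtain linear programs for contractivity.

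Ghiasi, Kiumarsi, and Modares \cite{gkm} brought these programs to TMPC. Their main result, \cite[Theorem~1]{gkm}, certifies a joint update of the tube and the ancillary gain. Its proof follows the pattern of \cite[Theorem~3]{prior}. For each facet, it introduces the worst-case value of the next error, relaxes this maximization twice, and dualizes the result; the dual vectors are then stacked into a matrix $P$. A primal--dual argument is also used in \cite{unifying} and in the later nonlinear study \cite{nonlinear}. We know of no other proof of \cite[Theorem~1]{gkm}.

That route explains how the program is found. To prove the theorem, however, there is no need to find $P$, since the hypothesis supplies it. Once $P$ is substituted into the error recursion, each term can be bounded at an arbitrary point of the tube. The tools are not new. The multiplier step is the elementary half of the classical criterion \cite{bitsoris,hennet,bm}, used in the same direct way for noise-free data in \cite[Section~3.1]{bisoffi}, and the bounds on the uncertain terms are those of \cite{gkm}. The simplification lies in removing the optimization problems around them.

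This paper contributes the following:
\begin{itemize}
\item A proof of \cite[Theorem~1]{gkm}, with the same program and constants, that consists of one identity and two inequalities. It applies to every feasible point of the program and lets the open-loop and closed-loop uncertainties vary independently.
\item A scalar example in which the certified contraction factor is attained. It also shows that the norm of a row vector in the theorem cannot be read as its largest absolute entry.
\end{itemize}
The recursive feasibility and Lyapunov results \cite[Theorems~2 and~3]{gkm} are separate statements and are not treated here.

\medskip
\noindent\textbf{Notations and Definitions.}
The symbols follow \cite{gkm}. We write $x^i$ for a component of a vector, $X^{j,:}$ for a row of a matrix, $X^{:,i}$ for a column or block column, and $X^\dagger$ for the pseudoinverse. Inequalities hold entrywise, and $\mathcal P(H,h)=\{x: Hx\le h\}$. The infinity norm of a matrix is the induced one, $\|X\|=\max_j\sum_i|X^{j,i}|$, so that $\|XY\|\le\|X\|\,\|Y\|$. For a column vector this is the largest absolute entry, and for a row vector it is the sum of the absolute entries.

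\begin{definition}[Zonotopic sets \cite{alanwar}]
A zonotope is a set $\langle G,c\rangle=\{c+G\eta:\|\eta\|\le1\}$. A constrained matrix zonotope with $s$ generators is a set
\[
\langle G,C,A_C,B_C\rangle=\Big\{C+\sum_{i=1}^{s}\beta^iG^{:,i}\;:\;\sum_{i=1}^{s}\beta^iA_C^{:,i}=B_C,\ \|\beta\|\le1\Big\}.
\]
\end{definition}

\section{Problem Formulation}

This section and Section~\ref{sec:error} restate the setting of \cite{gkm}. The plant is
\begin{equation}\label{system}
x(t+1)=A^\star x(t)+B^\star u(t)+w(t),
\end{equation}
with state $x(t)\in\mathbb R^n$, input $u(t)\in\mathbb R^m$, and unknown parameter $\theta^\star=[A^\star\ \ B^\star]$.

\begin{assumption}\label{as:state}
The state constraint set is a nonempty bounded polytope $\mathcal X=\mathcal P(H_x,h_x)$, where $H_x\in\mathbb R^{q\times n}$.
\end{assumption}

\begin{assumption}
Every $w(t)$ lies in a known zonotope $\mathcal Z_w=\langle G_h,c_h\rangle$, where $G_h\in\mathbb R^{n\times s_w}$.
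\end{assumption}

\begin{assumption}
A known constrained matrix zonotope $\mathcal M_{prior}$ contains $\theta^\star$.
\end{assumption}

\begin{definition}[Contractive and invariant sets \cite{bm}]
Let an uncertain recursion assign to each $e\in\mathbb R^n$ a set of possible successors $e^+$, and let $\lambda\in(0,1)$. A set $\mathcal E$ is $\lambda$-contractive if all successors of its points lie in $\lambda\mathcal E$. It is robustly positively invariant (RPI) if they all lie in $\mathcal E$ or, equivalently, if no trajectory of the recursion that starts in $\mathcal E$ leaves it.
\end{definition}

\subsection{Model Sets from Data and Prior Knowledge}

An experiment of length $T$ yields the matrices
\[
U_0=[u(0)\ \cdots\ u(T-1)],\quad X_0=[x(0)\ \cdots\ x(T-1)],\quad X_1=[x(1)\ \cdots\ x(T)].
\]
With $D_0=[X_0^\top\ \ U_0^\top]^\top$ and the unmeasured matrix $W_0=[w(0)\ \cdots\ w(T-1)]$, equation \eqref{system} gives $X_1=\theta^\star D_0+W_0$.

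\begin{assumption}
The rows of $D_0$ are linearly independent, so $D_0D_0^\dagger=\mathbf I_{n+m}$.
\end{assumption}

Let $\mathcal M_{dw}=\langle G_{dw},C_{dw},A_{dw},B_{dw}\rangle$ be any constrained matrix zonotope that contains $W_0$, and let $s_c$ be its number of generators. The choice made in \cite[Eq.~(11)]{gkm} is the set of matrices $X_1-\theta D_0$, with $\theta\in\mathcal M_{prior}$, whose columns lie in $\mathcal Z_w$. It contains $W_0$, as one sees by taking $\theta=\theta^\star$. We work with the deviations from the center,
\begin{equation}\label{dev}
\mathcal S:=\mathcal M_{dw}-C_{dw}
=\Big\{\sum_{i=1}^{s_c}\beta^iG_{dw}^{:,i}\;:\;\sum_{i=1}^{s_c}\beta^iA_{dw}^{:,i}=B_{dw},\ \|\beta\|\le1\Big\}.
\end{equation}
This set is compact and contains $\Delta_0:=W_0-C_{dw}$.

The nominal model is $[\bar A\ \ \bar B]=(X_1-C_{dw})D_0^\dagger$. As in \cite{tesi}, the gain is written $K(t)=U_0V_K(t)$, where $V_K(t)\in\mathbb R^{T\times n}$ and $X_0V_K(t)=\mathbf I_n$. Multiplying $\theta^\star D_0=X_1-C_{dw}-\Delta_0$ on the right by $D_0^\dagger$ and by $V_K(t)$ gives
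\begin{equation}\label{models}
\theta^\star-[\bar A\ \ \bar B]=-\Delta_0D_0^\dagger,\qquad
A^\star+B^\star K(t)=(X_1-C_{dw}-\Delta_0)V_K(t).
\end{equation}

\subsection{Problem Statement}

The controller knows only that $\Delta_0\in\mathcal S$. The task is to show that the gain returned by the tube--gain update of \cite{gkm} contracts the current tube for all deviations in $\mathcal S$ and all disturbances in $\mathcal Z_w$.

\section{Contractivity of the Elastic Tube}

\subsection{Error Dynamics and Tube}\label{sec:error}

The nominal state obeys $\bar x(t+1)=\bar A\bar x(t)+\bar B\bar u(t)$, and the plant receives $u(t)=\bar u(t)+K(t)e(t)$, where $e(t)=x(t)-\bar x(t)$. Put $v(t):=D_0^\dagger[\bar x(t)^\top\ \ \bar u(t)^\top]^\top$. Subtracting the nominal recursion from \eqref{system} and using \eqref{models} gives
\[
e(t+1)=(X_1-C_{dw}-\Delta_0)V_K(t)e(t)-\Delta_0v(t)+w(t).
\]
Thus $e(t+1)$ is one of the successors of $e=e(t)$ under the \emph{error dynamics at time $t$},
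\begin{equation}\label{error}
\begin{gathered}
e^+=(X_1-C_{dw})V_K(t)e-\Delta V_K(t)e-\Delta'v(t)+G_h\eta+c_h,\\
\Delta,\Delta'\in\mathcal S,\qquad\|\eta\|\le1.
\end{gathered}
\end{equation}
These successors are exactly the points of the constrained zonotope in \cite[Eq.~(16)]{gkm}. Its constraint matrix is block diagonal, so its three blocks of coefficients vary independently, and they correspond to $\Delta$, $\Delta'$, and $\eta$.

\begin{assumption}\label{as:tube}
The tube at time $t$ is $\mathcal E(t)=\mathcal P(H_e,h_e(t))$, with $H_e=H_x$ and $h_e(t)>0$.
\end{assumption}

The tube is bounded because it has the same facet matrix as $\mathcal X$. As in \cite{gkm}, $M_e(t)$ denotes a number such that $\|e\|\le M_e(t)$ for all $e\in\mathcal E(t)$; any such number may be used.

\begin{remark}
Assumptions~\ref{as:state}--\ref{as:tube} are taken from Assumptions~1--3, 5, and~6 of \cite{gkm}. The other hypotheses there concern input constraints, stabilizability, terminal ingredients, and the initial error. Theorem~\ref{main} does not need them.
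\end{remark}

\subsection{The Tube--gain Update}

The next statement is \cite[Theorem~1]{gkm}, with feasibility in place of optimality.

\begin{theorem}\label{main}
Let Assumptions~\ref{as:state}--\ref{as:tube} hold, and fix a time $t$ and a nominal pair $(\bar x(t),\bar u(t))$. Define $y,l(t),z(t)\in\mathbb R^q$ by
\begin{equation}\label{constants}
y^j=\sum_{i=1}^{s_w}\big|H_e^{j,:}G_h^{:,i}\big|,\quad
l^j(t)=M_e(t)\max_{\Delta\in\mathcal S}\big\|H_e^{j,:}\Delta\big\|,\quad
z^j(t)=\max_{\Delta\in\mathcal S}\big|H_e^{j,:}\Delta v(t)\big|.
\end{equation}
For $\sigma>0$, let $(P(t),V_K(t),\rho(t),\lambda(t))$ be a solution, or just a feasible point, of
\begin{subequations}\label{LP}
\begin{align}
\min\quad&\rho(t)+\sigma\lambda(t)\\
\text{s.t.}\quad&P(t)h_e(t)\le\lambda(t)h_e(t)-H_ec_h-\rho(t)l(t)-z(t)-y,\label{budget}\\
&P(t)H_e=H_e(X_1-C_{dw})V_K(t),\label{equality}\\
&h_e(t+1)=\lambda(t)h_e(t),\label{update}\\
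&\|V_K(t)\|\le\rho(t),\quad X_0V_K(t)=\mathbf I_n,\quad P(t)\ge\mathbf 0_{q\times q},\quad0<\lambda(t)<1.
\end{align}
\end{subequations}
Then $\mathcal E(t)$ is $\lambda(t)$-contractive and RPI for the error dynamics \eqref{error} at time $t$.
\end{theorem}

\begin{proof}
Omit the argument $t$. Let $e\in\mathcal E$, and let $e^+$ be any successor in \eqref{error}. By \eqref{equality}, for every $j$,
\begin{equation}\label{chain}
\begin{aligned}
H_e^{j,:}e^+
&=P^{j,:}H_ee-H_e^{j,:}\Delta V_Ke-H_e^{j,:}\Delta'v+H_e^{j,:}G_h\eta+H_e^{j,:}c_h\\
&\le P^{j,:}h_e+\rho\,l^j+z^j+y^j+H_e^{j,:}c_h\;\le\;\lambda h_e^j.
\end{aligned}
\end{equation}
The first inequality holds term by term. It uses, in order, $P\ge0$ together with $H_ee\le h_e$; the bound $|H_e^{j,:}\Delta V_Ke|\le\|H_e^{j,:}\Delta\|\,\rho M_e$; the definition of $z^j$; and $|\eta^i|\le1$. The second inequality is \eqref{budget}. Hence $e^+\in\lambda\mathcal E$, and $\lambda\mathcal E\subseteq\mathcal E$ because $\lambda h_e\le h_e$.
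\end{proof}

\begin{remark}
Problem \eqref{LP} is \cite[Eq.~(21)]{gkm}, and inserting \eqref{dev} into \eqref{constants} gives \cite[Eqs.~(22)--(24)]{gkm}. The chain \eqref{chain} replaces the four optimal values $\gamma^j,\bar\gamma^j,\hat\gamma^j,\tilde\gamma^j$ of the original proof, the three comparisons between them, and the assembly of $P$ from dual vectors. All that remains of duality is the multiplication of $H_ee\le h_e$ by a nonnegative row. The original estimate is written for $\Delta=\Delta'$, as is the case for the true plant, whereas \eqref{chain} covers all of \eqref{error}.
\end{remark}

Here, as in \cite{gkm}, the hypothesis involves only the gain and the nominal pair of time $t$. When these change, the theorem is applied again at each step.

\begin{corollary}
Let Assumptions~\ref{as:state}--\ref{as:tube} hold and let $e(0)\in\mathcal E(0)$. Suppose that the gain and the next tube come from a feasible point of \eqref{LP} at each $t=0,\dots,N-1$. Then
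\[
e(t)\in\mathcal E(t)=\Big(\prod_{k=0}^{t-1}\lambda(k)\Big)\mathcal E(0),\qquad t=0,\dots,N.
\]
In particular, $x(t)\in\mathcal X$ at each of these times for which $\bar x(t)+\mathcal E(t)\subseteq\mathcal X$.
\end{corollary}

\begin{proof}
If $t<N$ and $e(t)\in\mathcal E(t)$, then Theorem~\ref{main} and \eqref{update} give $e(t+1)\in\lambda(t)\mathcal E(t)=\mathcal E(t+1)$. Induction proves the first claim, and $x(t)=\bar x(t)+e(t)$ proves the second.
\end{proof}

\section{Numerical Example}

The following instance can be checked by hand. Take $n=m=1$, $A^\star=B^\star=1$, $\mathcal X=[-3,3]$, $\mathcal Z_w=[-0.1,0.1]$, and the prior $A^\star,B^\star\in[0.5,1.5]$. An experiment with $T=2$, during which the disturbance happens to vanish, gives
\[
U_0=[0\ \ {-2}],\qquad X_0=[1\ \ 1],\qquad X_1=[1\ \ {-1}].
\]
Any $[w_1\ \ w_2]$ with entries in $\mathcal Z_w$ is explained by the model $A=1-w_1$, $B=1+(w_2-w_1)/2$, which satisfies the prior. Hence $C_{dw}=0$ and $\mathcal S=[-0.1,0.1]^{1\times2}$. Let $H_e=[1\ \ {-1}]^\top$, $h_e=[1\ \ 1]^\top$, $M_e=1$, and $(\bar x,\bar u)=(1,-1)$. Then $v=[0.5\ \ 0.5]^\top$, and $y^j=z^j=0.1$ and $l^j=0.2$ for both facets.

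The constraint $X_0V_K=1$ forces $\rho\ge0.5$, so \eqref{budget} forces $\lambda\ge0.2\rho+0.2\ge0.3$. Both bounds are met by $V_K=[0.5\ \ 0.5]^\top$ and $P=0$, and the optimal factor is $\lambda=0.3$. For $e=1$, $\Delta=\Delta'=[-0.1\ \ {-0.1}]$, and $w=0.1$, equation \eqref{error} gives $e^+=0.3$. Both inequalities in \eqref{chain} are therefore equalities for $j=1$.

If $\|H_e^{j,:}\Delta\|$ were read as the largest absolute entry of the row, then $l^j$ would be $0.1$. The program would return the same gain with $\lambda=0.25$, and the successor $e^+=0.3$ would violate the conclusion. This is why the infinity norm in the theorem is understood as the induced norm.

\section{Conclusion}

Any feasible point of the tube--gain update of \cite{gkm} makes the current tube contractive for the current error dynamics. This follows by substituting the multiplier equality into the error recursion and bounding four terms, without auxiliary optimization problems. The resulting bound is attained in a scalar example. Whether the update and the nominal MPC problem remain feasible over time is a separate question, which this argument does not address.

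\begin{thebibliography}{99}

\bibitem{mayne}
D.~Q. Mayne, M.~M. Seron, and S.~V. Rakovi\'c.
Robust model predictive control of constrained linear systems with bounded disturbances.
\emph{Automatica}, 41(2):219--224, 2005.

\bibitem{kc}
B.~Kouvaritakis and M.~Cannon.
\emph{Model Predictive Control: Classical, Robust and Stochastic}.
Springer, 2016.

\bibitem{bitsoris}
G.~Bitsoris.
Positively invariant polyhedral sets of discrete-time linear systems.
\emph{International Journal of Control}, 47(6):1713--1726, 1988.

\bibitem{hennet}
J.-C. Hennet.
Une extension du lemme de Farkas et son application au probl\`eme de r\'egulation lin\'eaire sous contraintes.
\emph{C. R. Acad. Sci. Paris, S\'erie I}, 308:415--419, 1989.

\bibitem{bm}
F.~Blanchini and S.~Miani.
\emph{Set-Theoretic Methods in Control}.
Birkh\"auser, 2008.

\bibitem{bisoffi}
A.~Bisoffi, C.~De Persis, and P.~Tesi.
Data-based guarantees of set invariance properties.
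arXiv:1911.12293, 2019.

\bibitem{tesi}
C.~De Persis and P.~Tesi.
Formulas for data-driven control: Stabilization, optimality, and robustness.
\emph{IEEE Transactions on Automatic Control}, 65(3):909--924, 2020.

\bibitem{wang}
C.~Wang and D.~Angeli.
Data-driven synthesis of robust positively invariant sets from noisy data.
arXiv:2603.22460, 2026.

\bibitem{alanwar}
A.~Alanwar, A.~Koch, F.~Allg\"ower, and K.~H. Johansson.
Data-driven reachability analysis from noisy data.
\emph{IEEE Transactions on Automatic Control}, 68(5):3054--3069, 2023.

\bibitem{prior}
A.~Modares, B.~Kiumarsi, and H.~Modares.
Integration of prior knowledge into direct learning for safe control of linear systems.
arXiv:2502.04195, 2025.

\bibitem{unifying}
A.~Modares, N.~Ghiasi, B.~Kiumarsi, and H.~Modares.
Unifying direct and indirect learning for safe control of linear systems.
arXiv:2504.18331, 2025.

\bibitem{gkm}
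N.~Ghiasi, B.~Kiumarsi, and H.~Modares.
Safe navigation with zonotopic tubes: An elastic tube-based MPC framework.
arXiv:2512.21198, 2025.

\bibitem{nonlinear}
A.~Modares, B.~Kiumarsi, and H.~Modares.
Data-based low-conservative nonlinear safe control learning.
arXiv:2604.01156, 2026.

\end{thebibliography}
\end{document}
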